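\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\otilde}{\widetilde{O}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}

\title{Leverage Score Sampling Beyond the $\sqrt d$ Barrier\\ for Tall Sparse ERM and Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

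\begin{document}
\maketitle

\begin{abstract}
Given a matrix $\ma\in\R^{n\times d}$ with rows $a_i$ and arbitrary convex Lipschitz losses $\psi_i$, we compute an $\epsilon$-approximate minimizer of $\sum_{i\in[n]}\psi_i(a_i^\top x)$ in time $\otilde(\nnz(\ma)\cdot d^{2/5}+d^{O(1)})$, with polylogarithmic dependence on $\epsilon^{-1}$. The bound applies to linear programming, $\ell_1$ regression, logistic regression and support vector machines. Even for linear programming, the best previous coefficient of $\nnz(\ma)$ was the $\sqrt d$ of Lee and Sidford.

We use leverage score sampling to choose $\otilde(d)$ constraints whose slacks serve as coordinates. In these coordinates an accelerated entropy method moves predictably, apart from jumps in a few coordinates. A sketch of each row, computed in advance, determines which jumps can affect it, and this lets us leave most rows unread in most iterations.
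\end{abstract}

\section{Introduction}

A least squares problem with $n$ rows and $d$ variables can be solved to high accuracy in time $\otilde(\nnz(\ma)+d^{O(1)})$. When $n$ is much larger than $d$, this is essentially the cost of reading the input. Agarwal, Kakade, Kidambi, Lee, Netrapalli and Sidford \cite{AKK} showed that leverage score sampling gives a similar bound for empirical risk minimization (ERM) when every loss satisfies $1/M\le\psi_i''\le M$. Their additive term is polynomial in $d$, $M$ and a condition number, and they asked how far the approach extends.

The hinge loss, the absolute loss and linear inequalities satisfy no such curvature bound. For them a handful of rows can determine the solution, and which rows these are depends on the solution. In this paper we study the problem with no assumption on curvature.

\begin{defn}[The ERM Problem]\label{def:erm}
We are given $\ma\in\R^{n\times d}$ with nonzero rows $a_1,\dots,a_n$ of norm at most $1$, and convex $L$-Lipschitz functions $\psi_i:\R\to\R$ whose values and subgradients can be evaluated in $O(1)$ time. The function
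\[
F(x)=\sum_{i\in[n]}\psi_i(a_i^\top x)
\]
has a minimizer $x_*$ with $\norm{x_*}_2\le R$. Given $L$, $R$ and $\epsilon\in(0,\frac12)$, we seek $x$ with $F(x)\le F(x_*)+\epsilon LR$.
\end{defn}

We count operations on real numbers, and $\otilde$ hides factors polylogarithmic in $nd/\epsilon$. We are interested in tall sparse instances. For these the running time is governed by the coefficient of $\nnz(\ma)$, that is, by the effective number of passes over the data.

\subsection{Previous Results}

Cutting plane methods solve the ERM problem with $\otilde(d)$ passes. Clarkson's sampling algorithm \cite{Cla} also uses $\otilde(d)$ passes for linear programs. Lee and Sidford \cite{LS14,LS15} reduced this to $\otilde(\sqrt d)$, and later work obtained nearly linear time for tall \emph{dense} linear programs \cite{BLSS,BLL}. The best published bounds that we know for $n\gg d$ are the following.

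\begin{thm}[Previous Best Running Times]\label{thm:prev}
The ERM problem can be solved in time $\otilde(\nnz(\ma)\cdot d+d^3)$ \cite{LSW}. A linear program with constraint matrix $\ma$ can be solved to high accuracy in time $\otilde(\nnz(\ma)\cdot\sqrt d+d^{2.5})$ \cite{LS15} and in time $\otilde(nd+d^{2.5})$ \cite{BLL}.
\end{thm}

The factor $\sqrt d$ is the square root of a self-concordance parameter. A better barrier cannot lower it, since every self-concordant barrier for the simplex has parameter at least $d$ \cite{NN}. Fewer passes are known for $\ell_p$ regression with fixed $1<p<\infty$ \cite{BCLL,JLLS}, and for $\ell_\infty$ regression at the price of a polynomial dependence on $\epsilon^{-1}$ \cite{JLS}. Other high accuracy methods for general losses are designed for $n\approx d$ \cite{LSZ} or minimize the number of loss evaluations \cite{DJLPY}.

\subsection{Our Results}

We show that $\sqrt d$ passes are not necessary, for linear programming or for any convex losses.

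\begin{thm}[Improved ERM Running Time]\label{thm:main}
There is a randomized algorithm that solves the ERM problem with high probability in time
\[
\otilde\big(\nnz(\ma)\cdot d^{2/5}+d^{O(1)}\big).
\]
\end{thm}

The bound depends on no smoothness, curvature or condition number. Separable regularizers are covered by appending the identity to $\ma$. The output lies in $[-2R,2R]^d$, so the losses need only be Lipschitz on $[-2\sqrt dR,2\sqrt dR]$, outside of which they can be extended linearly.

\begin{cor}[Linear Programming]\label{cor:lp}
Suppose $\mathrm{OPT}=\min\{c^\top x:\ma x\le b\}$ is attained at a point of norm at most $R$. In the time of Theorem~\ref{thm:main} we can find, with high probability, a point $x$ with $c^\top x\le\mathrm{OPT}+\epsilon R\norm c_2$ and $a_i^\top x\le b_i+\epsilon R\norm{a_i}_2$ for all $i\in[n]$.
\end{cor}

For sufficiently tall matrices, Corollary~\ref{cor:lp} improves polynomially on every bound in Theorem~\ref{thm:prev} whenever the average row has at most $d^{3/5-\Omega(1)}$ nonzero entries.

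The result has two limitations. The exponent in $d^{O(1)}$ is a large absolute constant that we have not optimized, so the improvement requires $n\ge d^C$ for a large $C$. We also do not reach input sparsity time, $\otilde(\nnz(\ma)+d^{O(1)})$, which we leave open.

\subsection{Our Approach}

We begin with a sample of $d^{O(1)}$ rows. It defines a polytope $P$ containing $x_*$ such that, at any point of $P$, only a tiny fraction of the rows have to be treated exactly. For a linear program these are the violated constraints. The difficulty is to find them without reading $\ma$.

Next we sample $\otilde(d)$ facets of $P$ by leverage scores and call their normalized slacks $\sigma(z)$ a \emph{frame}. On the region of interest $\sigma(z)\ge0$ and $\norm{\sigma(z)}_1=\otilde(d)$. Almost every other normalized slack is an affine function of $\sigma(z)$ whose coefficient vector $v$ has $\norm v_2\le1$. The vectors $v$ are dense and we never form them.

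Our iterate is a running average of points $z$ that minimize the negative entropy of $1+\sigma(z)$ subject to the constraints found so far. Divide the run into $K$ epochs and read $\ma$ at the start of each. Within an epoch, $p=\sqrt{1+\sigma(z)}$ moves by a vector $e$ with $\norm e_2^2\lesssim d/K$. A slack at $z$ therefore changes by
\begin{equation}\label{eq:idea}
2\sum_l v_lp_le_l+\sum_l v_le_l^2 .
\end{equation}
Because of the averaging, changes smaller than $K$ are harmless. For most rows the first sum is about $\sqrt{d/K}$, which would allow $K=d^{1/3}$. The second can be as large as $d/K$, which seems to force $K=\sqrt d$. However, it is harmful only if some $|e_l|$ is large and $|v_l|\gtrsim K^2/d$. A heavy hitters sketch lists all such pairs of a row and a coordinate in advance, at the cost of $(d/K^2)^2$ passes. Balancing this against $K$ gives $K=d^{2/5}$.

Several ingredients come from earlier work. Sampling constraints and collecting violators is due to Clarkson \cite{Cla}. Linearizing most losses and sampling the remainders follows \cite{PK,AKK}. Our iteration is an accelerated non-Euclidean level method \cite{BN,Lan}, and the use of acceleration to save passes follows \cite{ball,game}. The frame weights play the role of the weights in \cite{LS14}, and we obtain them from the inscribed ellipsoid program in \cite{NN}. Sketches were used to maintain slacks in \cite{BLSS,BLL,game}. The heavy hitters sketches in those works add different rows together, which destroys sparsity. Here each row is sketched separately, across the coordinates of the frame. This and the decomposition \eqref{eq:idea} are the new steps.

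\subsection{Paper Organization}

Section~\ref{sec:notation} fixes notation and states the known results that we use. Sections~\ref{sec:track} and~\ref{sec:solve} show how to find violated constraints and how to minimize when a frame is given. Section~\ref{sec:frames} shows that each such minimization yields the next frame. Section~\ref{sec:erm} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:lp}.

\section{Notation}\label{sec:notation}

By rescaling we take $L=R=1$, and we assume $d\ge2$. We write $F_*=F(x_*)$, $\norm x_\mh^2=x^\top\mh x$, and $u\circ v$ for the entrywise product. An $\eta$-minimizer of a function is a point whose value is within $\eta$ of the infimum. For sufficiently large absolute constants $C_0$ and $C_1$ we set
\[
\lambda=\log(nd/\epsilon),\qquad D=C_0d\lambda^3,\qquad \gamma=\frac1{32D},\qquad \alpha=d^{-C_1},\qquad \nu=2\,\nnz(\ma).
\]
We write $\poly$ for $(d\lambda)^{O(1)}$. An event holds with high probability (w.h.p.) if it fails with probability at most $e^{-C\lambda}$, for a constant $C$ of our choice.

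\begin{lem}[Sketching]\label{lem:sketch}
Fix $\mm\in\R^{q\times d}$ with $q\le D$, a set of at most $2n$ nonzero vectors $g\in\R^d$, and $\delta\in[1/D,1]$. After $\poly$ preprocessing time, w.h.p.\ we can do the following for every such $g$.
\begin{enumerate}
\item[(a)] Compute a number in $[\norm{\mm g}_2^2,2\norm{\mm g}_2^2]$ in time $\otilde(\nnz(g))$ \cite{JL,SS}.
\item[(b)] If $\norm{\mm g}_2\le1$, compute in time $\otilde(\delta^{-2}\nnz(g))$ a set containing every $l$ with $|(\mm g)_l|>\delta$ and no $l$ with $|(\mm g)_l|\le\delta/2$ \cite{LNNT,CCF}.
\end{enumerate}
\end{lem}

In both parts we precompute $\mathbf\Pi\mm$ for a linear sketch $\mathbf\Pi$. In (b), $\mathbf\Pi$ is an $\ell_2$ heavy hitters sketch with $\otilde(\delta^{-2})$ rows and decoding time, together with a CountSketch that removes false positives.

\begin{lem}[Leverage Score Sampling \cite{SS,Tro}]\label{lem:chernoff}
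Let $g_1,\dots,g_q\in\R^d$ be i.i.d.\ with $\E\,g_1g_1^\top=\mathbf\Sigma\succ0$ and $\norm{g_1}_{\mathbf\Sigma^{-1}}^2\le K$. If $q\ge CK\lambda$ for a large constant $C$, then w.h.p.\ $\sum_kg_kg_k^\top\succeq\frac q2\mathbf\Sigma$.
\end{lem}

\begin{lem}[Ellipsoid Method \cite{NY,GLS}]\label{lem:ellipsoid}
Let $V\ge2$. Let $Q\subseteq\R^p$ be a convex set with a separation oracle that lies in a known ball of radius $V$ and contains a ball of radius $1/V$.
\begin{enumerate}
\item[(a)] Let $f$ be convex on $Q$, with a value and subgradient oracle, and let $f\le\inf_Qf+V$ on the inner ball. For $\eta\le1$, an $\eta$-minimizer of $f$ can be found with $O(p^2\log(V/\eta))$ oracle calls.
\item[(b)] If $Q$ is closed, then $(p\log V)^{O(1)}$ oracle calls suffice to find a point $u$ and a centered ellipsoid $\mathcal E$ with $u+\mathcal E\subseteq Q\subseteq u+2p^{3/2}\mathcal E$.
\end{enumerate}
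In both parts the additional time per call is $p^{O(1)}$.
\end{lem}

The constant $C_1$ depends only on the exponents in Lemma~\ref{lem:ellipsoid}.

\section{Finding Violated Constraints Given a Frame}\label{sec:track}

This section contains the data structure responsible for the exponent $2/5$. It needs only the following properties of the constraints.

\begin{defn}[Framed Constraints]\label{def:framed}
Let $Z\subseteq\R^d$ be convex. Let $\sigma:\R^d\to\R^q$, with $q\le D$, be an affine map with linear part $\me$ such that $\mh=\me^\top\me\succ0$, and such that $\sigma(z)\ge0$ and $\norm{\sigma(z)}_1\le D$ on $Z$. Let $r_c$ be at most $2n$ affine functions with nonzero gradients $g_c$. The \emph{weight} of $c$ is $\nu_c=\nnz(g_c)$, and we assume $\sum_c\nu_c\le\nu$. We call the $r_c$ \emph{framed} if
\begin{enumerate}
\item[(i)] $\norm{g_c}_{\mh^{-1}}\le1$ for all $c$,
\item[(ii)] $\sum_c\nu_cg_cg_c^\top\preceq\frac{3\nu}d\mh$, and
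\item[(iii)] for every $z\in Z$, the set $\{c:r_c(z)<0\}$ has total weight at most $\alpha\nu$.
\end{enumerate}
\end{defn}

For $z,z'\in Z$ we have $\norm{z-z'}_\mh=\norm{\sigma(z)-\sigma(z')}_2\le2D$. Let $v_c=\me\mh^{-1}g_c$. Since $\me^\top v_c=g_c$ and $\me\mh^{-1}\me^\top\preceq\mi$, properties (i) and (ii) give
\begin{equation}\label{eq:v}
r_c(z)-r_c(z')=v_c^\top(\sigma(z)-\sigma(z')),\qquad\norm{v_c}_2\le1,\qquad\sum_c\nu_cv_{c,l}^2\le\frac{3\nu}d\quad\text{for all }l\in[q].
\end{equation}

The data structure starts from $y_0\in Z$. In step $k=0,1,\dots$ it receives a point $z_k\in Z$ and a number $\tau_k$, which may depend on its earlier answers. We write
\[
y_{k+1}=(1-\gamma)y_k+\gamma z_k\qquad\text{and}\qquad p_k=\sqrt{1+\sigma(z_k)}\quad\text{(entrywise)}.
\]
It has two levels, with parameters
\[
\beta_1=D^{3/5},\quad\mu_1=D^{1/5},\qquad\beta_2=D^{2/5},\quad\mu_2=D^{4/5},\qquad\delta=D^{-1/5}.
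\]
These satisfy $\sqrt{\mu_j\beta_j}=D/\beta_j$ and $\delta\beta_1=D/\beta_1$. Level $j$ keeps a \emph{checkpoint} $k_j$. Whenever $k_j$ is set, we draw a fresh sketch from Lemma~\ref{lem:sketch}(a) for the matrix $\mathrm{diag}(p_{k_j})\me\mh^{-1}$. We say that $c$ \emph{passes test $j$} if
\[
r_c(y_{k_j})\ge0,\qquad r_c(z_{k_j})\ge0,\qquad\text{and the estimate of }\norm{p_{k_j}\circ v_c}_2^2\text{ is at most }\mu_j.
\]
A test takes time $\otilde(\nu_c)$.

\begin{algorithm}[h]
\caption{$\mathtt{Track}$}
Apply Lemma~\ref{lem:sketch}(b) to $\me\mh^{-1}$ and build, for each $l\in[q]$, a list $L_l$ with $\{c:|v_{c,l}|>\delta\}\subseteq L_l\subseteq\{c:|v_{c,l}|>\delta/2\}$\;
\For{$k=0,1,\dots$}{
Receive $z_k$ and $\tau_k$\;
\If{$k=0$ or $\tau_k-\tau_{k_1}>\beta_1$}{Set $k_1=k$ and let $U_1$ be the set of all $c$ that fail test 1\;}
\If{$k_1=k$ or $\tau_k-\tau_{k_2}>\beta_2$}{Set $k_2=k$ and let $U_2$ be the set of $c\in U_1$ that fail test 2\;}
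\ForEach{$l$ with $(p_{k,l}-p_{k_1,l})^2>\mu_1$ for the first time since $k_1$ was set}{Add $L_l$ to $U_1$, and add the members of $L_l$ that fail test 2 to $U_2$\;}
\textbf{Report} $\{c\in U_2:r_c(y_{k+1})<0\}$\;
}
\end{algorithm}

\begin{thm}[Tracking]\label{thm:track}
Suppose the constraints are framed, $\tau_k-\tau_0=\otilde(D)$ for all $k$, and
\begin{equation}\label{eq:clock}
\norm{p_{k'}-p_k}_2^2+(k'-k)\le\tau_{k'}-\tau_k\qquad\text{for all }k<k'.
\end{equation}
Then w.h.p., in every step $k$, $\mathtt{Track}$ reports every $c$ with $r_c(y_{k+1})<-\frac14$, and its total running time is $\otilde(\nu d^{2/5})+\poly$.
\end{thm}

\begin{proof}
By \eqref{eq:clock} the sequence $\tau_k$ is increasing and there are $N=\otilde(D)$ steps. Every sketch is drawn after the vectors it concerns are fixed. Hence w.h.p.\ all sketches are correct for all $c$, and we assume this.

\emph{Correctness.} Fix a step $k$ and a constraint $c\notin U_2$. Either $c\notin U_1$, in which case we put $j=1$, or $c\in U_1\setminus U_2$, in which case we put $j=2$. In both cases $c$ passes test $j$. Let $k_j\le k'\le k$ and $e=p_{k'}-p_{k_j}$. By \eqref{eq:clock} and the rule for checkpoints, $\norm e_2^2\le\beta_j$ and $k-k_j\le\beta_j$. By \eqref{eq:v},
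\[
r_c(z_{k'})-r_c(z_{k_j})=2(p_{k_j}\circ v_c)^\top e+\sum_{l:\,e_l^2\le\mu_j}v_{c,l}e_l^2+\sum_{l:\,e_l^2>\mu_j}v_{c,l}e_l^2 .
\]
By Cauchy--Schwarz, the first two terms have absolute value at most $2\sqrt{\mu_j\beta_j}$ and $\sqrt{\mu_j\beta_j}$. If $j=2$, the last sum is empty because $\beta_2\le\mu_2$. If $j=1$, every $l$ in the last sum has $L_l\subseteq U_1$. Then $|v_{c,l}|\le\delta$, and the sum has absolute value at most $\delta\beta_1$. In both cases $r_c(z_{k'})\ge-4D/\beta_j$.

The point $y_{k+1}$ is a convex combination of $y_{k_j}$ and $z_{k_j},\dots,z_k$. The coefficients of the latter points sum to at most $\gamma(\beta_j+1)\le2\gamma\beta_j$. Therefore $r_c(y_{k+1})\ge-8\gamma D=-\frac14$.

\emph{Weight of the sets.} We have $\norm{p_k}_2^2\le2D$, so \eqref{eq:v} gives $\sum_c\nu_c\norm{p_k\circ v_c}_2^2\le6\nu D/d$. By Markov's inequality and (iii), the constraints that fail test $j$ have weight $2\alpha\nu+\otilde(\nu/\mu_j)$ at most. In particular $U_2$ always has weight $\otilde(\nu D^{-4/5})$. By \eqref{eq:v}, each list $L_l$ has weight at most $12\nu/(d\delta^2)=\otilde(\nu D^{-3/5})$.

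We now count the lists opened while $k_1$ has a given value. Let $\mathcal I$ be the set of intervals $[k_1+a2^b,k_1+(a+1)2^b]$, for integers $a,b\ge0$, that lie within this period. Let $\Delta_Ip$ be the increment of $p$ over $I$, and let $\ell=1+\lceil\log_2N\rceil$. Each $p_k-p_{k_1}$ is a sum of at most $\ell$ such increments, so
\[
\sum_l\max_k(p_{k,l}-p_{k_1,l})^2\le\ell\sum_{I\in\mathcal I}\norm{\Delta_Ip}_2^2\le\ell^2\beta_1 .
\]
The last inequality holds because, by \eqref{eq:clock}, the intervals of each length contribute at most $\beta_1$. Thus at most $\ell^2\beta_1/\mu_1=\otilde(D^{2/5})$ lists are opened, and their weights sum to $\otilde(\nu D^{-1/5})$. It follows that $U_1$ always has weight $\otilde(\nu D^{-1/5})$.

\emph{Running time.} Building the lists costs $\otilde(\nu\delta^{-2})=\otilde(\nu D^{2/5})$. There are $\otilde(D^{2/5})$ checkpoints at level 1. Each costs $\otilde(\nu)$, including the lists opened before the next one. There are $\otilde(D^{3/5})$ checkpoints at level 2, each costing $\otilde(\nu D^{-1/5})$. There are $\otilde(D)$ reports, each costing $\otilde(\nu D^{-4/5})$. The remaining work is $\poly$.
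\end{proof}

\section{Minimization Algorithm Given a Frame}\label{sec:solve}

We next give a minimization method whose iterates satisfy \eqref{eq:clock}. It allows auxiliary variables, which we need in Section~\ref{sec:frames}. Let $\mathcal Z\subseteq Z\times\R^{d'}$ be convex, with $d'\le d^2$. We write its points in bold, and $z\in Z$ denotes the first component of $\vz\in\mathcal Z$. For a set $W$ of constraints let
\[
\Phi_W(\vz)=\Phi_\emptyset(\vz)+\sum_{c\in W}h_c(r_c(z)).
\]
Here $\Phi_\emptyset$ is convex, and each $h_c:\R\to\R_{\ge0}$ is convex and vanishes on $[-\frac12,\infty)$. We write $\Phi$ for the function that includes all constraints.

\begin{thm}[Minimization Given a Frame]\label{thm:solve}
Let the constraints be framed. Suppose that values and subgradients of $h_c$ cost $O(1)$, and that those of $\Phi_\emptyset$ and separation for $\mathcal Z$ cost $O(\alpha\nu)+\poly$. Let $\vy_0$ satisfy $r_c(y_0)\ge0$ for all $c$. Suppose that, in known affine coordinates, $\mathcal Z$ lies between the balls of radii $1/V$ and $V$ around $\vy_0$, and $\Phi\le\inf\Phi+V$ on the smaller ball. If $\eta\le1$ and $\log(V/\eta)=\otilde(1)$, then w.h.p.\ we can find a $3\eta$-minimizer of $\Phi$ on $\mathcal Z$ in time $\otilde(\nu d^{2/5})+\poly$.
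\end{thm}

The method uses the regularizer
\[
\mathcal R(z)=\sum_{l\in[q]}(1+\sigma_l(z))\log(1+\sigma_l(z)),
\]
which satisfies $0\le\mathcal R\le\mathcal R_{\max}=2D\log(1+D)$ on $Z$.

\begin{algorithm}[h]
\caption{$\mathtt{SolveUsingFrame}(\vy_0,\omega,\eta)$}
Let $W_0=\emptyset$ and $N=\lceil\gamma^{-1}\log(V/\eta)\rceil$, and start $\mathtt{Track}$ at $y_0$\;
\For{$k=0,\dots,N-1$}{
Let $J_k(\vz)=\mathcal R(z)+\eta^{-1}(\mathcal R_{\max}+1)\max\{\Phi_{W_k}(\vz)-\omega,0\}$\;
Find a $\frac18$-minimizer $\vz_k$ of $J_k$ on $\mathcal Z$ by Lemma~\ref{lem:ellipsoid}(a)\;
\lIf{$J_k(\vz_k)>\mathcal R_{\max}+1$}{stop and output ``$\inf\Phi\ge\omega$''}
Let $\vy_{k+1}=(1-\gamma)\vy_k+\gamma\vz_k$\;
Send $z_k$ and $\tau_k=4J_k(\vz_k)+2k$ to $\mathtt{Track}$, and add its report to $W_k$ to obtain $W_{k+1}$\;
}
\textbf{Output} $\vy_N$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
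Let $\omega\in[\Phi(\vy_0)-V,\Phi(\vy_0)]$. We show that $\mathtt{SolveUsingFrame}$ either declares correctly that $\inf\Phi\ge\omega$ or finds a point of value at most $\omega+2\eta$. Bisection on $\omega$ then proves the theorem with $O(\log(V/\eta))$ calls.

We first verify \eqref{eq:clock}. The function $f(u)=u\log u$ has $f''(u)=1/u$, so for $u,u'>0$,
\[
\frac{f(u)+f(u')}2-f\Big(\frac{u+u'}2\Big)\ge\frac{(u-u')^2}{8\max\{u,u'\}}\ge\frac{(\sqrt u-\sqrt{u'})^2}8 .
\]
For $k<k'$ we have $J_k\le J_{k'}$ pointwise. Hence
\[
J_k(\vz_k)-\frac18\le J_k\Big(\frac{\vz_k+\vz_{k'}}2\Big)\le\frac{J_k(\vz_k)+J_{k'}(\vz_{k'})}2-\frac18\norm{p_{k'}-p_k}_2^2 .
\]
Thus $\norm{p_{k'}-p_k}_2^2\le4(J_{k'}(\vz_{k'})-J_k(\vz_k))+1$, which implies \eqref{eq:clock}. Every $\tau_k$ that is sent lies in $[0,4\mathcal R_{\max}+4+2N]$, so Theorem~\ref{thm:track} applies.

If some point has $\Phi\le\omega$, then $\inf J_k\le\mathcal R_{\max}$ for every $k$. So a declaration is always correct. Otherwise $\Phi_{W_k}(\vz_k)\le\omega+\eta$ in every step. Every $c\notin W_k$ has $r_c(y_k)\ge-\frac14$, and so $r_c(y_{k+1})\ge-\frac14-2\gamma D>-\frac12$ by (i). Consequently
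\[
\Phi(\vy_{k+1})=\Phi_{W_k}(\vy_{k+1})\le(1-\gamma)\Phi(\vy_k)+\gamma(\omega+\eta),
\]
and $\Phi(\vy_N)\le\omega+\eta+(1-\gamma)^NV\le\omega+2\eta$.

It remains to bound the time spent outside $\mathtt{Track}$. We have $J_k\ge0$ on $\mathcal Z$ and $J_k=\otilde(DV/\eta)$ on the smaller ball, so each step makes $\otilde(d^4)$ oracle calls. By (iii), $W_k$ has weight at most $N\alpha\nu$. The total is $\otilde(d^4N^2\alpha\nu)+\poly$, which is $\otilde(\nu)+\poly$ for $C_1\ge6$.
\end{proof}

\section{Computing Frames}\label{sec:frames}

A frame is useful only if the point we seek has $\norm{\sigma}_1=\otilde(d)$. This is a centering condition, and centering is itself a minimization problem. In this section we construct a short sequence of such problems in which the solution of each provides a frame for the next.

Let $P=\{x:s_l(x)\ge0\text{ for all }l\in[m]\}$, where $s_l(x)=b_l-a_l^\top x$. In this section $a_l$ denotes the normal of a constraint of $P$. We assume that $P$ has nonempty interior and that $x_*\in P\subseteq[-2,2]^d$.

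\begin{defn}[Frame]\label{def:frame}
A \emph{frame} at an interior point $x$ of $P$ is an affine map $\sigma:\R^d\to\R^q$, with $q\le D$, that is nonnegative on $P$, has $\norm{\sigma(x)}_1\le D/2$, and whose matrix $\mh=\me^\top\me$ is positive definite and satisfies
\begin{equation}\label{eq:frame}
2\norm{a_l}_{\mh^{-1}}\le s_l(x)\ \text{ for all }l\in[m],\qquad\frac1m\sum_{l\in[m]}\frac{a_la_l^\top}{s_l(x)^2}\preceq\frac1d\mh .
\end{equation}
Its \emph{region} is $Z=\{z\in P:\norm{\sigma(z)}_1\le D\}$.
\end{defn}

Let $\Omega$ be the set of pairs $(y,\mb)$ with $\mb\succ0$ and $\norm{\mb a_l}_2<s_l(y)$ for all $l$. These pairs describe the ellipsoids $\{y+\mb u:\norm u_2\le1\}$ in the interior of $P$. On $\Omega$ define
\[
u_l=s_l(y)-\frac{\norm{\mb a_l}_2^2}{s_l(y)},\qquad w_l=\frac{2d}m\cdot\frac{s_l(y)}{u_l},\qquad\phi(y,\mb)=-\log\det\mb-\frac dm\sum_{l\in[m]}\big(\log s_l(y)+\log u_l\big).
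\]
Each $u_l$ is positive and concave, so $\phi$ is convex. It tends to infinity at the boundary of the bounded set $\Omega$. The quantities $s_l$ and $u_l$, and $\phi$ up to an additive constant, depend only on the ellipsoid. We may therefore use any affine coordinates on $\R^d$.

Let $t_j=\frac1n(\frac32)^{j-1}$ for $j\ge1$, and let $\eta_0=d/(10m)$. Define
\[
\Psi_0=\phi,\qquad\Psi_j(y,\mb)=t_jF\Big(\frac{x_{j-1}+y}2\Big)+\phi(y,\mb)\quad\text{for }j\ge1 .
\]
Here $(y_j,\mb_j)$ is any $\eta_0$-minimizer of $\Psi_j$ on $\Omega$, and we put $x_0=y_0$ and $x_j=\frac12(x_{j-1}+y_j)$. Let $(y_j^*,\mb_j^*)$ be the exact minimizer, which is unique by strict convexity of $\phi$.

\begin{lem}\label{lem:path}
For $j\ge1$ we have $F(x_j)-F_*\le28d/t_j$. For $j\ge0$, given $(y_j,\mb_j)$, we can sample in time $m\cdot\poly$ a map $\sigma$ which, with probability $1-O(d\lambda/D)$, is a frame at $x_j$ whose region contains $x_*$ and $y_{j+1}^*$.
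\end{lem}

\begin{proof}
We mark quantities at $(y_j^*,\mb_j^*)$ with a star, and write $s_l,u_l,w_l$ for their values at $(y_j,\mb_j)$.

\emph{The exact minimizer.} Let $\mm^*=\sum_lw_l^*a_la_l^\top/(s_l^*)^2$. Since $s_lu_l=s_l^2-\norm{\mb a_l}_2^2$, the condition $\nabla_\mb\phi=0$ reads $\mb_j^*\mm^*+\mm^*\mb_j^*=2(\mb_j^*)^{-1}$. As $\mb_j^*\succ0$, its unique solution is $\mm^*=(\mb_j^*)^{-2}$. Hence
\begin{equation}\label{eq:john}
\norm{a_l}_{(\mm^*)^{-1}}<s_l^*\qquad\text{and}\qquad d=\tr\big((\mb_j^*)^2\mm^*\big)=\sum_lw_l^*\Big(1-\frac{u_l^*}{s_l^*}\Big)=\sum_lw_l^*-2d .
\end{equation}
The gradient in $y$ is $\nabla_y\phi^*=\sum_lw_l^*a_l/s_l^*$. Therefore the affine function $M_j(z)=\sum_lw_l^*s_l(z)/s_l^*$ equals $3d-(\nabla_y\phi^*)^\top(z-y_j^*)$. For $j=0$ it is the constant $3d$. For $j\ge1$ let $x_j^*=\frac12(x_{j-1}+y_j^*)$. Optimality in $y$ gives
\begin{equation}\label{eq:mass}
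0\le M_j(z)\le3d+t_j\Big(F\Big(\frac{x_{j-1}+z}2\Big)-F(x_j^*)\Big)\qquad\text{for all }z\in P .
\end{equation}

\emph{The approximate minimizer.} The average of $\Psi_j$ at the two minimizers exceeds its value at their midpoint by at most $\eta_0/2$. The same is then true of every convex summand of $\Psi_j$. For $f\in\{s_l,u_l\}$, concavity of $f$ gives
\[
\log\frac{f+f^*}{2\sqrt{ff^*}}\le\frac{m\eta_0}{2d}=\frac1{20}<\log\frac3{2\sqrt2}.
\]
So $s_l/s_l^*$ and $u_l/u_l^*$ lie in $[\frac12,2]$. In particular $M_j(y_j)\le6d$, and convexity gives $\phi(y_j,\mb_j)\ge\phi^*+3d-M_j(y_j)\ge\phi^*-3d$. For $j\ge1$ it follows that $F(x_j)\le F(x_j^*)+4d/t_j$.

\emph{The error.} Let $\Delta_j=F(x_j)-F_*$. Taking $z=x_*$ in \eqref{eq:mass} gives
\begin{equation}\label{eq:gap}
F(x_j^*)-F_*\le\frac{\Delta_{j-1}}2+\frac{3d}{t_j}\qquad\text{and hence}\qquad\Delta_j\le\frac{\Delta_{j-1}}2+\frac{7d}{t_j}.
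\end{equation}
Since $F$ is $n$-Lipschitz, $t_1\Delta_0\le4\sqrt d$. By induction, $t_j\Delta_{j-1}\le42d$ and $t_j\Delta_j\le28d$ for all $j\ge1$.

For $j\ge1$, \eqref{eq:mass} now shows that $M_j(z)\le38d$ whenever $z\in P$ and $t_j(F(z)-F_*)\le28d$. This applies to $x_*$, to $x_j$ and, by \eqref{eq:gap}, to $x_{j+1}^*$. Moreover $M_j(y_{j+1}^*)=2M_j(x_{j+1}^*)-M_j(x_j)$. Thus, for every $j\ge0$,
\begin{equation}\label{eq:three}
M_j(z)\le76d\qquad\text{for }z\in\{x_*,x_j,y_{j+1}^*\}.
\end{equation}

\emph{The frame.} Let $\mm=\sum_lw_la_la_l^\top/s_l^2$. By \eqref{eq:john} and the factor two bounds above, $\mm\succeq\mm^*/4$, $\norm{a_l}_{\mm^{-1}}\le4s_l$ and $\sum_lw_l\le12d$. By definition $w_l\ge2d/m$. Draw $q=\lceil Cd\lambda\rceil$ indices $l_1,\dots,l_q$ independently, with probabilities proportional to $w_l$, and let $\sigma_k(z)=s_{l_k}(z)/s_{l_k}$.

Lemma~\ref{lem:chernoff} applies with $K=192d$. For large $C$ it shows that w.h.p.\ $\mh\succeq\frac q{24d}\mm\succeq256\,\mm$. Since $s_l(x_j)\ge s_l/2$, we obtain
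\[
2\norm{a_l}_{\mh^{-1}}\le\frac{s_l}2\le s_l(x_j)\qquad\text{and}\qquad\frac1m\sum_l\frac{a_la_l^\top}{s_l(x_j)^2}\preceq\frac2d\mm\preceq\frac1d\mh .
\]
The three points in \eqref{eq:three} are determined before the sampling. For each of them,
\[
\E\norm{\sigma(z)}_1=\frac q{\sum_lw_l}\sum_lw_l\frac{s_l(z)}{s_l}\le\frac q{2d}\cdot2M_j(z)\le76q .
\]
By Markov's inequality, all three have $\norm{\sigma(z)}_1\le D/2$ with probability $1-O(q/D)$.
\end{proof}

\section{Algorithm for ERM Problems}\label{sec:erm}

We call $\bar x\in[-2,2]^d$ \emph{$\Gamma$-good} if $\xi^\top(\bar x-x_*)\le\Gamma$ for every $\xi\in\partial F(\bar x)$. By convexity such a point has $F(\bar x)\le F_*+\Gamma$. The following theorem describes one round of the algorithm.

\begin{thm}\label{thm:round}
Given a $\Gamma$-good point with $\epsilon\le\Gamma\le n$, we can compute a $\frac\Gamma2$-good point with probability at least $1-\frac1{10\lambda}$ in time $\otilde(\nnz(\ma)\cdot d^{2/5})+\poly$.
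\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The origin is $n$-good. After $\lceil\log_2(n/\epsilon)\rceil\le2\lambda$ rounds we have an $\epsilon$-good point with probability at least $4/5$. We make $O(\lambda)$ independent runs, abort any that exceeds its time bound, and return the point with the smallest value of $F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Rescale so that $R=1$, $\norm c_2\le1$ and the nonzero rows have unit norm. Let $S(x)=\sum_i(a_i^\top x-b_i)_++\sum_{k\in[d]}(|x_k|-1)_+$ and $F(x)=c^\top x+(1+3\sqrt d/\epsilon)S(x)$. Then $F_*\le\mathrm{OPT}\le1$ and $c^\top x\ge-\sqrt d-S(x)$. Hence every $x$ with $F(x)\le\mathrm{OPT}+\epsilon$ has $S(x)\le\epsilon$, $c^\top x\le\mathrm{OPT}+\epsilon$ and $\norm x_2\le2\sqrt d$. Theorem~\ref{thm:main} finds such a point.
\end{proof}

To prove Theorem~\ref{thm:round} we construct the polytope $P$, and then approximate $F$ by a function of the form treated in Section~\ref{sec:solve}.

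\subsection{Sampling the Polytope}\label{sec:polytope}

Let $\bar x$ be the given point. Subtracting from $\psi_i$ a tangent at $a_i^\top\bar x$ gives a convex, nonnegative, $2$-Lipschitz function $\chi_i$ that vanishes at $a_i^\top\bar x$. Then
\begin{equation}\label{eq:chi}
F(x)=F(\bar x)+\xi^\top(x-\bar x)+\sum_i\chi_i(a_i^\top x)\qquad\text{and}\qquad\sum_i\chi_i(a_i^\top x_*)\le\Gamma ,
\end{equation}
where $\xi\in\partial F(\bar x)$ is computed in one pass. The inequality holds because $\bar x$ is $\Gamma$-good.

Let $m_0=\lceil Cd^2\lambda/\alpha^2\rceil$ for a large constant $C$, and let $\theta=200\lambda dm_0\Gamma/n$. Bisection finds, in $\otilde(1)$ time per row, closed bounded intervals $I_i$ with
\[
\{u:|u|\le2\sqrt d,\ \chi_i(u)\le\theta/2\}\subseteq I_i\subseteq\{u:\chi_i(u)\le\theta\}.
\]
The condition $a_i^\top x\in I_i$ consists of two constraints $s_c(x)=b_c-a_c^\top x\ge0$, with $a_c=\pm a_i$. We give each of them weight $\nu_c=\nnz(a_i)$, so the total weight is $\nu$. Draw $m_0$ constraints independently with probabilities $\nu_c/\nu$. Let $P$ be defined by these and by the $2d$ constraints of $[-2,2]^d$. Counting multiplicities, $m=m_0+2d\le2m_0$.

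\begin{lem}\label{lem:polytope}
With probability at least $1-\frac1{40\lambda}$, both of the following hold.
\begin{enumerate}
\item[(a)] $P$ contains the ball of radius $\min\{1,\theta/8\}$ around $x_*$.
\item[(b)] Let $U$ be any set of constraints defined by a Boolean combination of three polynomial inequalities of degree at most two in $(a_c,b_c)$. Then the fraction of the sample in $U$ is within $\alpha$ of $\sum_{c\in U}\nu_c/\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:chi}, at most $4\Gamma/\theta$ rows have $\chi_i(a_i^\top x_*)>\theta/4$. A draw selects a given row with probability at most $d/n$. So we select one of these rows with probability at most $4\Gamma dm_0/(\theta n)=\frac1{50\lambda}$. For every other row, $\chi_i\le\theta/2$ on the ball, which proves (a).

Each inequality in (b) is a halfspace in the $O(d^2)$ monomials of $(a_c,b_c)$. There are therefore only $(2n)^{O(d^2)}$ sets $U$. Hoeffding's inequality and a union bound show that (b) holds w.h.p.
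\end{proof}

\subsection{Approximating the Objective}

From now on we assume the conclusions of Lemma~\ref{lem:polytope}.

\begin{lem}\label{lem:model}
Let $\sigma$ be a frame at $x$ with region $Z$, and let $\zeta'\ge\Gamma/\poly$. In time $\otilde(\nu)+\poly$ we can construct w.h.p.\ a set $\mathcal C$ of constraints and convex functions $G$ and $f_c$, for $c\in\mathcal C$, with the following properties.
\begin{enumerate}
\item[(a)] The functions $r_c(z)=s_c(z)/s_c(x)$, for $c\in\mathcal C$, are framed on $Z$.
\item[(b)] Each $f_c:\R\to\R_{\ge0}$ vanishes on $[\frac14,\infty)$. Values and subgradients cost $O(1)$ for $f_c$ and $O(\alpha\nu)+\poly$ for $G$.
\item[(c)] $|F(z)-G(z)-\sum_{c\in\mathcal C}f_c(r_c(z))|\le\zeta'$ whenever $\norm{z-x}_\mh\le D$.
\end{enumerate}
\end{lem}

\begin{proof}
Use Lemma~\ref{lem:sketch}(a) to compute for each row a number between $\norm{a_i}_{\mh^{-1}}$ and $2\norm{a_i}_{\mh^{-1}}$. Call the row \emph{ordinary} if both of its slacks at $x$ are at least this number, and \emph{exceptional} otherwise. Let $\mathcal C$ consist of the constraints of the ordinary rows. An exceptional row has a constraint with $2\norm{a_c}_{\mh^{-1}}>s_c(x)$. By \eqref{eq:frame}, no sampled constraint has this property. By Lemma~\ref{lem:polytope}(b), the exceptional rows therefore have at most $\alpha\nu$ nonzero entries in total.

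We now check Definition~\ref{def:framed}. Property (i) holds by construction. Property (iii) follows from Lemma~\ref{lem:polytope}(b), since no sampled constraint is violated in $P$. For (ii), fix $u$ with $\norm u_\mh=1$. Let $\rho(c)=(a_c^\top u/s_c(x))^2$ if $\norm{a_c}_{\mh^{-1}}\le s_c(x)$, and let $\rho(c)=0$ otherwise. Then $0\le\rho\le1$, and Lemma~\ref{lem:polytope}(b) applies to every set $\{\rho>t\}$. Integrating over $t\in[0,1]$ and using \eqref{eq:frame} gives
\[
\frac1\nu\sum_c\nu_c\rho(c)\le\frac m{m_0}\cdot\frac1d+\alpha\le\frac3d .
\]
This proves (a).

Consider an ordinary row $i$, and write $I_i=[a_i^\top x-s_-,\,a_i^\top x+s_+]$. Let $\bar\chi_i$ agree with $\chi_i$ on $[a_i^\top x-\frac34s_-,\,a_i^\top x+\frac34s_+]$ and continue along tangents at the two endpoints. Then $\bar\chi_i$ is convex. The difference $\chi_i-\bar\chi_i$ is a sum of two nonnegative convex functions, one supported beyond each endpoint. Written as functions of the corresponding $r_c$, these are the $f_c$, and they vanish for $r_c\ge\frac14$.

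Since $0\le\chi_i\le\theta$ on $I_i$, all slopes of $\bar\chi_i$ lie in $[-4\theta/s_-,4\theta/s_+]$. Since $\norm{a_i}_{\mh^{-1}}\le\min\{s_-,s_+\}$, the function $z\mapsto\bar\chi_i(a_i^\top z)$ is $4\theta$-Lipschitz in $\norm\cdot_\mh$. Its absolute value on the ball $\norm{z-x}_\mh\le D$ is therefore at most $5D\theta$. Replace the sum of these functions by a rescaled uniform sample of $\otilde(d(nD\theta/\zeta')^2)=\poly$ of them. Hoeffding's inequality on a net of the ball with spacing $\zeta'/(16n\theta)$ shows that w.h.p.\ the error is at most $\zeta'$ on the whole ball.

Let $G$ be the sum of this sample, the affine part of \eqref{eq:chi}, and the terms $\chi_i(a_i^\top z)$ of the exceptional rows. Then (b) and (c) hold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

Let $\zeta=\Gamma/(216Dd^{3/2})$. Let $T$ be the first index with $t_T\ge28d/\zeta$, and let $\zeta'=\eta_0/(4t_T)$. Then $T=O(\lambda)$ and $\Gamma/\poly\le\zeta'\le\zeta$.

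\begin{algorithm}[h]
\caption{$\mathtt{Round}(\bar x,\Gamma)$}
Sample $P$ as in Section~\ref{sec:polytope}\;
Find an $\eta_0$-minimizer $(y_0,\mb_0)$ of $\phi$ and let $x_0=y_0$\;
\For{$j=0,\dots,T$}{
Sample a frame at $x_j$ by Lemma~\ref{lem:path}, and construct $G$ and the $f_c$ by Lemma~\ref{lem:model}\;
\If{$j<T$}{Find an $\eta_0$-minimizer $(y_{j+1},\mb_{j+1})$ of $\Psi_{j+1}$ by Theorem~\ref{thm:solve}\;
Let $x_{j+1}=\frac12(x_j+y_{j+1})$\;}
}
Apply Lemma~\ref{lem:ellipsoid}(b) to $Q=\{z:\norm{z-x_T}_\mh\le\frac12,\ G(z)\le G(x_T)+3\zeta\}$\;
\textbf{Output} the center $u$ of the resulting ellipsoid\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The failure probabilities sum to at most $\frac1{40\lambda}+O(Td\lambda/D)$, plus those of the high probability events. For large $C_0$ the total is at most $\frac1{10\lambda}$. We assume that nothing fails. By Lemmas~\ref{lem:polytope}(a) and~\ref{lem:ellipsoid}(a), computing $(y_0,\mb_0)$ takes $\poly$ time.

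\emph{Minimizing $\Psi_{j+1}$.} Write $x=x_j$. Let $Z$ be the region of the current frame and let $\mathcal Z=\{(y,\mb)\in\Omega:y\in Z\}$. We apply Theorem~\ref{thm:solve} with $\eta=\eta_0/6$ and
\[
\Phi_\emptyset(y,\mb)=t_{j+1}G\Big(\frac{x+y}2\Big)+\phi(y,\mb),\qquad h_c(r)=t_{j+1}f_c\Big(\frac{1+r}2\Big).
\]
The functions $h_c$ vanish on $[-\frac12,\infty)$. Since $r_c(x)=1$, and $\norm{y-x}_\mh\le2D$ on $Z$, Lemma~\ref{lem:model}(c) gives $|\Phi-\Psi_{j+1}|\le\eta_0/4$ on $\mathcal Z$. By Lemma~\ref{lem:path}, $\mathcal Z$ contains the minimizer of $\Psi_{j+1}$. So a $3\eta$-minimizer of $\Phi$ on $\mathcal Z$ is an $\eta_0$-minimizer of $\Psi_{j+1}$ on $\Omega$.

To check the condition on $V$, choose coordinates in which $\mh=\mi$ and take $\vy_0=(x,\mi)$. Points are mapped back to the original coordinates before any row is evaluated, so sparsity is preserved. If $(y,\mb)\in\mathcal Z$, then each $\sigma_k$ is nonnegative on the corresponding ellipsoid, so $\norm{\mb\nabla\sigma_k}_2\le\sigma_k(y)$. Summing the squares gives $\norm\mb_F\le D$. Also $\norm{y-x}_2\le2D$, and so $u_l\le s_l(y)\le(1+D)s_l(x)$ by \eqref{eq:frame}.

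Conversely, let $(y,\mb)$ be within distance $\frac1{10}$ of $\vy_0$. Then \eqref{eq:frame} gives $s_l(y)\ge0.95\,s_l(x)$ and $\norm{\mb a_l}_2\le0.55\,s_l(x)$, so $u_l\ge\frac12s_l(x)$. Furthermore $\norm{\sigma(y)}_1\le D/2+\sqrt D/10\le D$. This ball therefore lies in $\mathcal Z$, and on it $\phi\le\inf_{\mathcal Z}\phi+O(d\log D)$. Finally, $F$ varies by at most $4n\sqrt d$ on $P$. Thus $V=(nd/\epsilon)^{O(1)}$ suffices, and each of the $T$ minimizations takes time $\otilde(\nu d^{2/5})+\poly$.

\emph{The output.} Now write $x=x_T$. By Lemma~\ref{lem:path}, $F(x)\le F_*+\zeta$ and $\norm{x_*-x}_\mh\le2D$. The ball $\norm{z-x}_\mh\le\frac12$ lies in $P$, and every $r_c$ is at least $\frac12$ on it. Hence $|F-G|\le\zeta$ on this ball, and $F\le F_*+6\zeta$ on $Q$. Since $G$ is convex and varies by $O(n\sqrt d)$ on the ball, $Q$ contains an $\mh$-ball of radius $(\epsilon/nd)^{O(1)}$ around $x$. Lemma~\ref{lem:ellipsoid}(b) therefore takes time $\otilde(d^{O(1)}\alpha\nu)+\poly$, which is $\otilde(\nu)+\poly$ for large $C_1$.

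Let $x'=x+(x_*-x)/(4D)$. This point lies in the ball and has $F(x')\le F(x)$, so $x'\in Q$. With $\Lambda=18Dd^{3/2}$ we have
\[
u-x_*=(u-x)+4D(x-x')\in(1+8D)\cdot2d^{3/2}\mathcal E\subseteq\Lambda\mathcal E .
\]
Thus $u'=u+(u-x_*)/\Lambda$ lies in $Q$. For every $\xi\in\partial F(u)$,
\[
\xi^\top(u-x_*)=\Lambda\,\xi^\top(u'-u)\le\Lambda\big(F(u')-F(u)\big)\le6\Lambda\zeta=\frac\Gamma2 .
\]
Since $u\in P\subseteq[-2,2]^d$, the point $u$ is $\frac\Gamma2$-good.
\end{proof}

\begin{thebibliography}{BLL+21}
\small

\bibitem[AKK+20]{AKK} N.~Agarwal, S.~Kakade, R.~Kidambi, Y.~T. Lee, P.~Netrapalli, and A.~Sidford. Leverage score sampling for faster accelerated regression and ERM. In \emph{ALT}, 2020. arXiv:1711.08426.

\bibitem[BCLL18]{BCLL} S.~Bubeck, M.~B. Cohen, Y.~T. Lee, and Y.~Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In \emph{STOC}, 2018.

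\bibitem[BLL+21]{BLL} J.~van~den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In \emph{STOC}, 2021.

\bibitem[BLSS20]{BLSS} J.~van~den Brand, Y.~T. Lee, A.~Sidford, and Z.~Song. Solving tall dense linear programs in nearly linear time. In \emph{STOC}, 2020.

\bibitem[BN05]{BN} A.~Ben-Tal and A.~Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. \emph{Math. Program.}, 102, 2005.

\bibitem[CCF04]{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 312, 2004.

\bibitem[CJJ+20]{ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

\bibitem[CJJS24]{game} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In \emph{SODA}, 2024.

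\bibitem[Cla95]{Cla} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.

\bibitem[DJL+22]{DJLPY} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In \emph{NeurIPS}, 2022.

\bibitem[GLS88]{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[JL84]{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.

\bibitem[JLLS24]{JLLS} A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying generalized linear models. In \emph{STOC}, 2024.

\bibitem[JLS22]{JLS} A.~Jambulapati, Y.~P. Liu, and A.~Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In \emph{STOC}, 2022.

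\bibitem[Lan15]{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149, 2015.

\bibitem[LNNT16]{LNNT} K.~G. Larsen, J.~Nelson, H.~L. Nguyen, and M.~Thorup. Heavy hitters via cluster-preserving clustering. In \emph{FOCS}, 2016.

\bibitem[LS14]{LS14} Y.~T. Lee and A.~Sidford. Path finding methods for linear programming: Solving linear programs in $\otilde(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. In \emph{FOCS}, 2014.

\bibitem[LS15]{LS15} Y.~T. Lee and A.~Sidford. Efficient inverse maintenance and faster algorithms for linear programming. In \emph{FOCS}, 2015.

\bibitem[LSW15]{LSW} Y.~T. Lee, A.~Sidford, and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.

\bibitem[LSZ19]{LSZ} Y.~T. Lee, Z.~Song, and Q.~Zhang. Solving empirical risk minimization in the current matrix multiplication time. In \emph{COLT}, 2019.

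\bibitem[NN94]{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[NY83]{NY} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[PK97]{PK} S.~Portnoy and R.~Koenker. The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators. \emph{Statist. Sci.}, 12, 1997.

\bibitem[SS08]{SS} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. In \emph{STOC}, 2008.

\bibitem[Tro12]{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\end{thebibliography}
\end{document}
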